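\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dG}{\delta_{G,\Gamma,\sigma}}
\newcommand{\pn}[1]{\|#1\|_{\mathcal{P}}}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title{A Short Proof of the Generalization Bound for\\ Group-Invariant Barron Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization bound of Yang and Zhu for regularized group-invariant two-layer networks, with the same hypotheses and the same constants. The proof divides the residual of a network by one plus its parameter norm. The quotient is a convex combination of a network of norm at most one and the negated label, so a single exponential moment controls networks of every norm. No union bound over norm levels, vector contraction inequality, or bounded-differences inequality is needed. With a suitable regularization parameter, the same argument improves the dependence of the bound on the number $M$ of noisy samples from $M^{-1/4}$ to $M^{-1/2}$.
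\end{abstract}

\section{Introduction}

Two-layer neural networks approximate Barron functions at a rate that does not deteriorate with the dimension~\cite{barron}. Penalizing a path norm of the parameters~\cite{nts} turns this fact into a statistical guarantee. E, Ma and Wu~\cite{emw} proved such a guarantee for homogeneous activations. Li, Ma and Wu~\cite{lmw} treated general activations by approximating them with ReLU networks.

When the target has a known symmetry, one can build it into the model by averaging over the group. Chen, Dobriban and Lee~\cite{cdl} and Elesedy and Zaidi~\cite{ez} studied the statistical effect of this averaging, including its effect on Rademacher complexity. Yang and Zhu~\cite{yz} analyzed it for Barron functions. Their main theorem bounds the error of a regularized invariant network, with a factor $\dG\le1$ in the approximation term.

The proof in~\cite{yz}, which is the only one we know, follows the scheme of~\cite{emw,lmw}. It bounds the Rademacher complexity of each norm ball with Maurer's vector contraction inequality~\cite{maurer}, applies a concentration theorem on each ball, and takes a weighted union bound over all integer radii. It then selects a comparison network satisfying two constraints, estimates the norm of the minimizer, and substitutes that estimate into the deviation bound.

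In this paper, we prove the same theorem (Theorem~\ref{thm:main}) from one inequality between the population and empirical risks: with high probability,
\[
|L(\Theta)-\hat L_M(\Theta)|\le \eta\,(1+\pn{\Theta}^2)\qquad\text{for all }\Theta,
\]
where $\eta$ does not depend on $\Theta$ (Proposition~\ref{prop:gap}). We obtain it by rescaling the whole residual, label included, before taking a supremum. Because the right-hand side is a constant multiple of the penalty, the theorem then follows by multiplying two inequalities. All auxiliary statements are proved below, and the only probabilistic inequalities assumed are those of Jensen and Markov.

The individual tools are known. Sampling neurons is Maurey's method, as used in~\cite{barron,emw,yz}. The reduction to ReLU comes from~\cite{lmw}, and handling a group average by convexity is familiar from~\cite{cdl,ez}. Symmetrization and contraction for convex functions of a supremum are classical~\cite{lt}. Golowich, Rakhlin and Shamir~\cite{grs} applied contraction inside an exponential to neural networks, and we follow their calculation. The closest precedent we know for the rescaling is due to Taheri, Xie and Lederer~\cite{txl}, who separate the scale of a network from its direction to control the noise term in an in-sample oracle inequality. Our contribution is the shorter route to the theorem of~\cite{yz} that results from applying this idea to the full squared loss.

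\section{Learning invariant Barron functions}

\subsection{Background and notation}

The setting is that of~\cite{yz}.

\begin{assumption}\label{as:domain}
The domain $\Omega$ is a subset of $[-1,1]^d$, and $G$ is a finite group acting linearly on $\Omega$.
\end{assumption}

\begin{assumption}\label{as:act}
The activation $\sigma:\R\to\R$ is $L_\sigma$-Lipschitz. There is $\gamma=\gamma(\sigma)>0$ such that, for each $\epsilon>0$, some finite family $(\bar a_k,\bar w_k,\bar b_k)_k$ satisfies
\[
\sup_{t\in\R}\Bigl|\sigma(t)-\sum_k\bar a_k\ReLU(\bar w_kt+\bar b_k)\Bigr|\le\epsilon,
\qquad
\sum_k|\bar a_k|(|\bar w_k|+|\bar b_k|)\le\gamma .
\]
\end{assumption}

Write $\cG f(x)=|G|^{-1}\sum_{g\in G}f(gx)$. For a neuron $\theta=(a,w,b)\in\R^{d+2}$, put
\[
\psi_\theta(x)=a\,\sigma(w\cdot x+b),\qquad p(\theta)=|a|(\|w\|_1+|b|+1).
\]
Fix a width $m\ge1$. The invariant network with parameters $\Theta=(\theta_j)_{j=1}^m$ and its parameter norm are given by
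\[
f_\Theta=\frac1m\sum_{j=1}^m\cG\psi_{\theta_j},
\qquad
\pn{\Theta}^2=\frac1m\sum_{j=1}^m p(\theta_j)^2 .
\]

\begin{definition}[Barron norm and group factor]
Let $\Gamma$ be a family of probability measures on $\R^{d+2}$. Set
\begin{align*}
\|f\|_{\mathcal B_\Gamma}&=\inf\bigl\{(\E_{\theta\sim\rho}\,p(\theta)^2)^{1/2}:\ \rho\in\Gamma,\ f=\E_{\theta\sim\rho}\,\psi_\theta\text{ on }\Omega\bigr\},\\
\dG&=\min\Bigl\{1,\ \sup_{\rho\in\Gamma,\,x\in\Omega}
\frac{\E_{\theta\sim\rho}(\cG\psi_\theta(x))^2}{\E_{\theta\sim\rho}\,\psi_\theta(x)^2}\Bigr\}.
\end{align*}
The class $\mathcal B_\Gamma^G(\Omega)$ consists of the functions with $\cG f=f$ and $\|f\|_{\mathcal B_\Gamma}<\infty$.
\end{definition}

The supremum runs over pairs with a positive, finite denominator, and $\sup\emptyset=0$. Assigning values to the other ratios could only increase $\dG$, which would weaken the results below.

\begin{assumption}\label{as:data}
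The target $f_*$ belongs to $\mathcal B_\Gamma^G(\Omega)$. The observations $z_i=(x_i,y_i)$, $1\le i\le M$, are independent copies of $z=(x,y)$, where $x$ has an arbitrary law $\mu$ on $\Omega$ and
\[
y=f_*(x)+\varepsilon_0,\qquad |\varepsilon_0|\le1,\qquad
\E[\varepsilon_0\mid x]=0,\qquad \E\varepsilon_0^2=\tau_0 .
\]
\end{assumption}

The quantity to be bounded is $\cE(\Theta)=\int_\Omega|f_\Theta-f_*|^2\,\mathrm d\mu$. The population and empirical risks are
\[
L(\Theta)=\E(f_\Theta(x)-y)^2=\tau_0+\cE(\Theta),
\qquad
\hat L_M(\Theta)=\frac1M\sum_{i=1}^M(f_\Theta(x_i)-y_i)^2 .
\]
We use the constants
\begin{gather*}
A=L_\sigma+|\sigma(0)|,\qquad B=\|f_*\|_{\mathcal B_\Gamma},\qquad C=A(B+1)+1,\\
D_\sigma=\max\{32\gamma C,\ 12C^2\},\qquad \alpha=\frac{A^2\dG B^2}{m}.
\end{gather*}
This is exactly the value of $D_\sigma$ in~\cite[Section~2.4]{yz}. Since $|\sigma(t)|\le A(|t|+1)$, averaging gives, on $\Omega$,
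\begin{equation}\label{eq:sup}
|\psi_\theta|,\ |\cG\psi_\theta|\le A\,p(\theta),\qquad
|f_\Theta|\le A\pn{\Theta},\qquad |f_*|\le AB .
\end{equation}
In particular, $|y|\le C$. All suprema over $\Theta$ below can be restricted to rational parameters by continuity, so they are measurable.

\subsection{Approximation error}

The estimator minimizes a loss plus a penalty, so it is enough to control their sum.

\begin{lemma}\label{lem:approx}
For every $\kappa\ge0$,
\[
\inf_\Theta\bigl\{\cE(\Theta)+\kappa\pn{\Theta}^2\bigr\}\le\alpha+\kappa B^2 .
\]
\end{lemma}

\begin{proof}
Let $\rho\in\Gamma$ represent $f_*$, with $B_\rho^2:=\E_\rho\,p(\theta)^2<\infty$. For each $x\in\Omega$,
\[
V(x):=\E_\rho(\cG\psi_\theta(x))^2\le\dG A^2B_\rho^2 .
\]
This is clear if $V(x)=0$, and follows from~\eqref{eq:sup} if $\dG=1$. Otherwise $\E_\rho\psi_\theta(gx)^2>0$ for some $g$, so $V(x)=V(gx)\le\dG\,\E_\rho\psi_\theta(gx)^2$, and \eqref{eq:sup} applies again.

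Draw $\theta_1,\dots,\theta_m$ independently from $\rho$. Then $f_\Theta(x)$ has mean $\cG f_*(x)=f_*(x)$ and variance at most $V(x)/m$. Hence
\[
\E\bigl[\cE(\Theta)+\kappa\pn{\Theta}^2\bigr]\le\bigl(A^2\dG/m+\kappa\bigr)B_\rho^2 .
\]
Take the infimum over $\rho$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:approx} uses only the Lipschitz property of $\sigma$, and it contains the approximation theorem of~\cite[Section~2.2]{yz}. If $\alpha>0$, choose $\kappa=3\alpha/(2B^2)$. The infimum is then below $3\alpha$, so some $\Theta$ has both $\cE(\Theta)\le3\alpha$ and $\pn{\Theta}^2\le2B^2$. If $\alpha=0$, then $f_*^2\le V\le\dG A^2B_\rho^2$ for every representing $\rho$ forces $f_*=0$, and the zero network works.
\end{remark}

\subsection{Estimation error}

Let $\xi_1,\dots,\xi_M$ be independent uniform signs, independent of the data. From $\cosh t\le e^{t^2/2}$ we get
\begin{equation}\label{eq:cosh}
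\E_\xi\exp\Bigl(\sum_i\xi_it_i\Bigr)\le e^{Mc^2/2}
\qquad\text{whenever }|t_1|,\dots,|t_M|\le c .
\end{equation}
We need two lemmas. The first is a case of the scalar contraction inequality of Ledoux and Talagrand~\cite[Eq.~(4.20)]{lt}. For completeness we prove it, using weak majorization of pairs of numbers.

\begin{lemma}\label{lem:contr}
Let $I$ be an interval containing $0$, let $\phi:I\to\R$ be $c$-Lipschitz with $\phi(0)=0$, and let $T\subset I^M$ be nonempty and bounded. Then
\[
\E_\xi\sup_{t\in T}\exp\Bigl(\sum_i\xi_i\phi(t_i)\Bigr)
\le\E_\xi\sup_{t\in T}\exp\Bigl(c\sum_i\xi_it_i\Bigr).
\]
\end{lemma}

\begin{proof}
Replace $\phi(t_i)$ by $ct_i$ one index at a time. Condition on the other signs, let $H(t)$ be the sum of the other terms, and put
\[
P_\pm=\sup_t\{H(t)\pm\phi(t_i)\},\qquad Q_\pm=\sup_t\{H(t)\pm ct_i\}.
\]
We must show $e^{P_+}+e^{P_-}\le e^{Q_+}+e^{Q_-}$. Since $|\phi(t_i)|\le c|t_i|$, we have $\max P_\pm\le\max Q_\pm$. Also, by the symmetry between $t$ and $t'$,
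\[
P_++P_-\le\sup_{t,t'}\{H(t)+H(t')+c|t_i-t_i'|\}=Q_++Q_- .
\]
For two numbers with maximum $u$ and sum $v$, the exponentials add up to $e^u+e^{v-u}$. This expression increases with $u$ on $u\ge v/2$, and it increases with $v$. Raising first $u$ and then $v$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:ball}
For all $x_1,\dots,x_M\in\Omega$ and $\beta>0$,
\[
\E_\xi\sup_{\pn{\Theta}\le1}\exp\Bigl(\beta\sum_i\xi_if_\Theta(x_i)\Bigr)
\le(4d+4)\,e^{M\beta^2\gamma^2/2}.
\]
\end{lemma}

\begin{proof}
Write $h_u(x)=\ReLU(u\cdot(x,1))$ for $u\in\R^{d+1}$. Let $\pn{\Theta}\le1$, so that $m^{-1}\sum_jp(\theta_j)\le1$. Substituting the approximant of Assumption~\ref{as:act} for $\sigma$ changes $f_\Theta$ by at most $\epsilon$. The result is $m^{-1}\sum_{j,k}a_j\bar a_k\,\cG h_{u_{jk}}$, where
\[
u_{jk}=(\bar w_kw_j,\ \bar w_kb_j+\bar b_k),\qquad
\frac1m\sum_{j,k}|a_j\bar a_k|\,\|u_{jk}\|_1\le\frac\gamma m\sum_jp(\theta_j)\le\gamma .
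\]
Using the homogeneity of ReLU and letting $\epsilon\to0$, we obtain
\[
\sum_i\xi_if_\Theta(x_i)\le\frac{\gamma}{|G|}\sum_{g\in G}Y_g,
\qquad
Y_g:=\sup_{\|u\|_1\le1}\Bigl|\sum_i\xi_ih_u(gx_i)\Bigr| .
\]
By convexity of the exponential, it suffices to bound $\E_\xi e^{\beta\gamma Y_g}$ for each $g$. Remove the absolute value using $e^{|t|}\le e^t+e^{-t}$ and the symmetry of the signs, and apply Lemma~\ref{lem:contr} to $\phi=\beta\gamma\ReLU$:
\[
\E_\xi e^{\beta\gamma Y_g}
\le2\,\E_\xi\sup_{\|u\|_1\le1}\exp\Bigl(\beta\gamma\sum_i\xi_i\,u\cdot(gx_i,1)\Bigr).
\]
The supremum is attained at one of the $2d+2$ signed coordinate vectors. Bound it by the sum over these vectors and use~\eqref{eq:cosh}.
\end{proof}

We can now control all networks at once.

\begin{proposition}\label{prop:gap}
Let Assumptions~\ref{as:domain}--\ref{as:data} hold, and let $0<\delta<1$. With probability at least $1-\delta$, every $\Theta$ satisfies
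\begin{equation}\label{eq:gap}
|L(\Theta)-\hat L_M(\Theta)|\le\eta\,(1+\pn{\Theta}^2),
\qquad
\eta:=D_\sigma\sqrt{\frac{\log(2d+2)+\log(5/\delta)}{M}} .
\end{equation}
\end{proposition}

\begin{proof}
Put $t=\pn{\Theta}$. Rescaling the outer weights gives $f_\Theta=tf_{\Theta'}$ with $\pn{\Theta'}\le1$ (take $\Theta'=0$ if $t=0$). The normalized residual is therefore a convex combination:
\begin{equation}\label{eq:key}
r_\Theta(z):=\frac{f_\Theta(x)-y}{1+t}
=\frac{t}{1+t}\,f_{\Theta'}(x)+\frac1{1+t}\,(-y).
\end{equation}
In particular, $|r_\Theta|\le C$ for all $\Theta$, by~\eqref{eq:sup}. Define
\[
Z_\pm=\sup_\Theta\ \pm\sum_i\bigl(r_\Theta(z_i)^2-\E\,r_\Theta(z)^2\bigr).
\]
Let $(z_i')$ be an independent copy of the sample. For $s>0$,
\begin{align*}
\E e^{sZ_\pm}
&\le\E\sup_\Theta\exp\Bigl(s\sum_i\xi_i\bigl(r_\Theta(z_i)^2-r_\Theta(z_i')^2\bigr)\Bigr)\\
&\le\E\sup_\Theta\exp\Bigl(2s\sum_i\xi_i\,r_\Theta(z_i)^2\Bigr)\\
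&\le\E\sup_\Theta\exp\Bigl(4Cs\sum_i\xi_i\,r_\Theta(z_i)\Bigr)\\
&\le\E\sup_{\pn{\Theta'}\le1}\exp\Bigl(4Cs\sum_i\xi_if_{\Theta'}(x_i)\Bigr)
+\E\exp\Bigl(-4Cs\sum_i\xi_iy_i\Bigr)\\
&\le(4d+5)\exp\bigl(MD_\sigma^2s^2/16\bigr).
\end{align*}
The first line uses Jensen's inequality and the fact that exchanging $z_i$ with $z_i'$ preserves the joint law. The second uses $e^{a-b}\le(e^{2a}+e^{-2b})/2$. The third is Lemma~\ref{lem:contr} for $\phi(v)=2sv^2$ on $[-C,C]$, conditionally on the data. The fourth follows from~\eqref{eq:key}, since a convex combination of two exponents is at most the larger one. The last uses Lemma~\ref{lem:ball}, \eqref{eq:cosh}, and $8C^2\max\{\gamma,C\}^2\le 8(D_\sigma/12)^2\le D_\sigma^2/16$.

Markov's inequality with $s=4\eta/D_\sigma^2$ gives
\[
\mathbb P(Z_\pm>M\eta/2)\le(4d+5)\,e^{-M\eta^2/D_\sigma^2}
=\frac{4d+5}{10d+10}\,\delta\le\frac\delta2 .
\]
Outside these two events, $|L(\Theta)-\hat L_M(\Theta)|\le\frac\eta2(1+t)^2\le\eta(1+t^2)$ for every $\Theta$.
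\end{proof}

\subsection{Generalization error}

For $\lambda>0$, let $\hat\Theta$ be any minimizer, among networks of width $m$, of
\[
J_\lambda(\Theta)=\hat L_M(\Theta)+\lambda(1+\pn{\Theta}^2).
\]
Remark~\ref{rem:min} covers the case where the minimum is not attained. The following is the main theorem of~\cite{yz}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:domain}--\ref{as:data} hold, let $0<\delta<1$, and suppose that
\[
\lambda\ge\max\Bigl\{D_\sigma\sqrt{\frac{\log(2d+2)}{M}},\ \frac{3A^2\dG B^2}{m}\Bigr\}.
\]
With $C_\zeta=\pi^2/6$, set
\[
\Lambda=2+\sqrt{2\log\frac{2C_\zeta(\sqrt2B+1)^2}{\delta}},\qquad
R=1+(2B^2+1)\Lambda,\qquad W=R+\frac{\tau_0}{\lambda}+1 .
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\begin{split}
\int_\Omega|f_{\hat\Theta}-f_*|^2\,\mathrm d\mu
\le{}&\frac{3A^2\dG B^2}{m}+2\lambda(2B^2+1)\\
&+\frac{D_\sigma(2B^2+1)(\Lambda-2)}{\sqrt M}
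+D_\sigma W\sqrt{\frac{2\log(4C_\zeta W/\delta)}{M}} .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Put $N=B^2+1$, $\ell=\sqrt{\log(5/\delta)}$ and $q=D_\sigma\ell/\sqrt M$, so that $\eta\le\lambda+q$. Work on the event~\eqref{eq:gap}. Since $\hat L_M\ge0$, every $\Theta$ satisfies
\begin{equation}\label{eq:one}
L(\Theta)\le J_\lambda(\Theta)+q(1+\pn{\Theta}^2)\le(1+q/\lambda)\,J_\lambda(\Theta).
\end{equation}
The other side of~\eqref{eq:gap} and Lemma~\ref{lem:approx} give
\begin{equation}\label{eq:two}
\inf_\Theta J_\lambda(\Theta)
\le\inf_\Theta\bigl\{L(\Theta)+(2\lambda+q)(1+\pn{\Theta}^2)\bigr\}
\le\tau_0+\alpha+(2\lambda+q)N .
\end{equation}
Combine these at $\hat\Theta$ and subtract $\tau_0$. The hypothesis on $\lambda$ and $\log(2d+2)\ge1$ give $\alpha/\lambda\le1$ and $q/\lambda\le\ell$, so
\begin{equation}\label{eq:sharp}
\cE(\hat\Theta)\le\alpha+2\lambda N+qN+q\Bigl(\frac{\tau_0}{\lambda}+1+(2+\ell)N\Bigr).
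\end{equation}
Each of these four terms is at most the corresponding term of~\eqref{eq:main}. Indeed, $5/\delta\le(2C_\zeta/\delta)^2$ implies both $\ell\le\Lambda-2$ and $\ell\le\sqrt{2\log(4C_\zeta W/\delta)}$, and the last parenthesis in~\eqref{eq:sharp} is then at most $W-1$.
\end{proof}

\begin{remark}\label{rem:min}
The bound~\eqref{eq:main} also holds whenever $J_\lambda(\hat\Theta)\le\inf J_\lambda+D_\sigma/(2\sqrt M)$, and such parameters always exist. Since $\ell\ge1$, the extra term in~\eqref{eq:sharp} is at most $(1+\ell)D_\sigma/(2\sqrt M)\le q$. It is covered by the difference between $W-1$ and $W$.
\end{remark}

\section{Discussion on the choice of $\lambda$}

The term $\tau_0/\lambda$ appears in~\eqref{eq:sharp} because Theorem~\ref{thm:main} allows $\lambda$ to be smaller than $\eta$. It disappears if $\lambda$ may depend on the confidence level.

\begin{corollary}\label{cor:rate}
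Let Assumptions~\ref{as:domain}--\ref{as:data} hold, let $0<\delta<1$, and let $\lambda\ge\eta$, with $\eta$ as in~\eqref{eq:gap}. Then, with probability at least $1-\delta$,
\[
\int_\Omega|f_{\hat\Theta}-f_*|^2\,\mathrm d\mu\le\frac{A^2\dG B^2}{m}+2\lambda(B^2+1).
\]
\end{corollary}

\begin{proof}
Inequalities~\eqref{eq:one} and~\eqref{eq:two} hold for any $q\ge0$ with $\eta\le\lambda+q$. Take $q=0$.
\end{proof}

For every admissible $\lambda$, the right-hand side of~\eqref{eq:main} is at least
\[
2\lambda+\frac{D_\sigma\tau_0}{\lambda\sqrt M}\ \ge\ 2\sqrt{2D_\sigma\tau_0}\,M^{-1/4}.
\]
With noisy labels, that bound therefore cannot decay faster than $M^{-1/4}$. Corollary~\ref{cor:rate} with $\lambda=\eta$ gives the order
\[
\frac{\dG}{m}+\sqrt{\frac{\log(2d/\delta)}{M}},
\]
with a constant depending only on $\sigma$ and $B$. Up to logarithms, this is the dependence on $M$ found in~\cite{emw} for truncated networks without symmetry. Here neither the network nor the loss is truncated.

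\end{document}
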